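# Is a Simulator Necessary? When Sample Paths Suffice for Multistage Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observed paths are needed to learn a near-optimal policy for a multistage convex problem when the noise is dependent across stages and no simulator is available. For every class of noise processes, we reduce this task to estimating the conditional expectation of one known, bounded, scalar function. The reduction has no dependence on the decision dimension, and errors do not compound across stages. For strongly convex costs it is an equivalence, up to constants, at every polynomial rate slower than the parametric one. As consequences, we determine the minimax rate for Markov noise with Hölder transitions of any order. We also determine it for convex costs when the future depends linearly on finitely many features of the past.

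## 1 Introduction

General methods for multistage stochastic convex optimization rely on a simulator that draws many futures from a given history [15, 21, 24]. In learning problems one usually has only recorded paths. The history met at deployment has typically never been recorded, so the data contain no future drawn from it.

Most finite-sample theory for this setting first estimates the process and then solves the estimated problem. Backhoff et al. [3] estimate processes on $[0,1]^p$, $p\ge3$, in adapted Wasserstein distance. With $n$ paths of length $T$ and Lipschitz kernels, their rate is $n^{-1/(pT)}$ in general and $n^{-1/(2p)}$ for Markov processes. Park and Hanasusanto [17] use a recombining scenario tree to obtain a sample size polynomial in $T$ for Markov noise.

To our knowledge, the minimax rate for learning a policy has remained undetermined, even for Markov noise. The policy may use the entire history, decisions may have very high dimension, and an error at one stage changes the problem faced at the others. Each of these could make policy learning harder than prediction. We therefore ask:

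> *How many more paths does it take to learn a policy than to estimate one conditional expectation?*

We show that at nonparametric rates the answer is a constant factor. Let $L_t$, $D_t$ and $\mu_t$ be the Lipschitz constant, diameter and strong convexity modulus of stage $t$, and put
$$\Lambda=\sum_t L_tD_t,\qquad \Gamma=\sum_t L_t^2/\mu_t .$$
These are the scales that the stages would have if they were unrelated one-stage problems.

**Summary of results.** Section 4 introduces two conditions on the noise. Condition $(A)$ says that bounded scalar conditional expectations can be estimated with root mean squared error $r(n)$. Condition $(B)$ says that the conditional law of the future is linear in $m$ known features of the history.

- Under $(B)$, the minimax excess cost is of order $\Lambda\min\{1,\sqrt{m/n}\}$. Nothing is assumed about the distribution of the features (Theorem 1).
- Under $(A)$ with $r(n)=O(n^{-a})$ and $0<a<1/2$, the excess cost is $O(\Lambda n^{-a})$ for convex costs and $O(\Gamma n^{-2a})$ for strongly convex costs. Conversely, the second rate implies $(A)$ with $r(n)=O(n^{-a})$. Neither direction needs a Markov property (Theorems 2 and 3).
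- For Markov noise with a $p$-dimensional state and $\beta$-Hölder transitions, the minimax rates are $\Lambda n^{-\beta/(2\beta+p)}$ and $\Gamma n^{-2\beta/(2\beta+p)}$, for every $\beta>0$ (Theorem 4).

These results count paths and do not bound running time. Section 6 discusses limitations. The appendices contain related work, all proofs, and extensions to linking constraints and to a single long trajectory.

## 2 Pooled Gradients on Unseen Histories

A path is $\xi=(\xi_1,\dots,\xi_{T+1})$, with each $\xi_t$ in a standard Borel space $\Xi_t$. At stage $t\le T$ it splits into a history $h_t=(\xi_1,\dots,\xi_t)$ and a future $y_t=(\xi_{t+1},\dots,\xi_{T+1})$. The path has unknown law $P$, and $Q_t(\cdot\mid h)$ is the conditional law of $y_t$ given $h_t=h$. Norms are Euclidean.

Fix a policy, and let $G(h,y)$ be the gradient of the total cost with respect to the stage-$t$ decision along the path $(h,y)$. To improve the decision at $h$, one needs
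$$g(h)=\int G(h,y)\,Q_t(dy\mid h).$$
The learner knows the cost and its own policy, so it can evaluate $G$ on any path. In particular, it can attach recorded futures $y^j$ to the history $h$ and form
$$\widehat G(h)=\sum_j w_j(h)\,G(h,y^j).$$
The weights only have to match the law of the future. The cost and the policy may depend on $h$ arbitrarily.

The difficulty is that $G$ changes with every policy update. After an update it depends on the data, so guarantees for fixed functions no longer apply to those data. Using $K$ fresh batches of equal size gives an error bound of order $K^{-1/2}+(K/n)^a$, which turns the rate $n^{-a}$ into $n^{-a/(1+2a)}$.

We avoid this loss by drawing batch sizes at random. Most rounds are cheap, and occasional large batches correct the bias or reach rare histories.

## 3 Problem Formulation: Policies and Excess Cost

All functions and set-valued maps are measurable, and all procedures preserve joint measurability of their inputs. Procedures may be randomized.

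**Definition 1 (Multistage convex problem).** After seeing $h_t$, one chooses $x_t$ in a nonempty compact convex set $X_t(h_t)\subset\mathbb R^{d_t}$ of diameter at most $D_t$. The total cost $F(x,\xi)$ is bounded. It has a subgradient with blocks $\|\nabla_tF\|\le L_t$ such that, for every $\xi\in\prod_t\Xi_t$ and all feasible $x,x'$,
$$F(x',\xi)\ge F(x,\xi)+\sum_t\Big(\langle\nabla_tF(x,\xi),x'_t-x_t\rangle+\frac{\mu_t}{2}\|x_t'-x_t\|^2\Big).\tag{1}$$
Here $L_t,D_t>0$ and $\mu_t\ge0$. Stages at which $X_t$ is always a single point are omitted from all sums. The problem is *strongly convex* if every remaining $\mu_t$ is positive.

This covers linear dynamics with random coefficients and convex costs, after the states are written as functions of the controls. Appendix G treats hard constraints between stages.

**Definition 2 (Excess cost).** A policy $\pi$ assigns a decision $\pi_t(h_t)\in X_t(h_t)$ to every history. Its cost and excess cost are
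$$\mathcal J(\pi)=\mathbb E_PF(\pi(\xi),\xi),\qquad \mathcal E(\pi)=\mathcal J(\pi)-\inf_{\pi'}\mathcal J(\pi'),$$
where the infimum is over all policies. A *learner* is given the problem and $n$ i.i.d. paths from $P$, and returns a policy $\hat\pi$.

For a policy $\pi$, write
$$G_t^\pi(\xi)=\nabla_tF(\pi(\xi),\xi),\qquad g_t^\pi(h)=\int G_t^\pi(h,y)\,Q_t(dy\mid h).$$
The following standard inequality splits the excess cost over histories (compare [24]).

**Lemma 1.** *For policies $\pi'$ and $\pi$, with $\Delta_t=\pi_t'(h_t)-\pi_t(h_t)$,*
$$\mathcal J(\pi')-\mathcal J(\pi)\le\sum_t\mathbb E\Big[\langle g_t^{\pi'}(h_t),\Delta_t\rangle-\frac{\mu_t}{2}\|\Delta_t\|^2\Big].$$
*In particular, every policy has $0\le\mathcal E\le\Lambda$.*

## 4 Conditions for When Sample Paths Suffice

**Definition 3.** Let $\mathcal P$ be a class of path laws.

**(A): Predictability at rate $r$.** There are a positive function $r$ and a procedure, called a *predictor*, with the following property. Given a stage $t$, a known function $G$ from paths to $[-1,1]$, and $n$ i.i.d. paths from any $P\in\mathcal P$, it returns a function $\widehat G$ such that
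$$\mathbb E\big(\widehat G(h_t)-\mathbb E[G(\xi)\mid h_t]\big)^2\le r(n)^2 .$$
The expectation is over the sample and an independent path $\xi\sim P$. By clipping, we may assume $|\widehat G|\le1$.

**(B): Linear sufficiency.** There are known maps $\phi_t$ from histories to $\mathbb R^m$ such that every $P\in\mathcal P$ has a version of $Q_t$ of the form
$$Q_t(\cdot\mid h)=\sum_{i=1}^m\phi_{t,i}(h)\,\nu_{t,i},$$
where the $\nu_{t,i}$ are unknown finite signed measures.

Condition $(A)$ concerns one function, fixed before the sample is drawn. It does not ask for an estimate of $Q_t$ or for simultaneous accuracy over many functions. Condition $(B)$ holds, with indicator features, whenever the future depends on the past through an observed state with $m$ values. The remaining components of the observations are unrestricted.

### 4.1 The Exact Rate Under Linear Sufficiency

**Theorem 1.** *Under $(B)$, every multistage convex problem has a learner with*
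$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\pi)\le\Lambda\min\{1,300\sqrt{m/n}\}.$$
*Conversely, for all $m,n,T,(L_t),(D_t)$, there are a problem with scalar decisions and a class satisfying $(B)$ on which every learner has worst-case expected excess cost at least $\frac1{12}\Lambda\min\{1,\sqrt{m/n}\}$.*

The proof uses least-squares weights computed with the query history included in the design. The resulting gradient estimate is biased, but only by a scalar factor that is the same in every round. An adaptive step size at each history absorbs this factor. Heavy-tailed batch sizes keep it from being too small on too many histories.

### 4.2 An Equivalence Under General Dependence

A general predictor can be nonlinear, and its bias has no special form. For $J=\lfloor\log_2n\rfloor$, define
$$\bar r(n)=\frac1{\sqrt n}\Big(1+\sum_{\ell=0}^J2^{\ell/2}\,r(2^\ell)\Big).$$
If $r(n)=An^{-a}$ with $A\ge1$ and $a<1/2$, summing the geometric series gives $\bar r(n)\le C_a\,r(n)$. At $a=1/2$, the ratio $\bar r/r$ is at most $2+\log_2n$.

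**Theorem 2.** *Under $(A)$, every multistage convex problem has a learner with*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\pi)\le50\,\Lambda\,\bar r(n),$$
*and every strongly convex problem has a learner with*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat\pi)\le300\,\Gamma\,\bar r(n)^2 .$$

The converse needs only problems with a single scalar decision, made at one stage. Call these problems *elementary*.

**Theorem 3.** *Let $\mathcal P$ be any class of path laws, and let $e$ be a positive function.*

1. *If a learner has expected excess cost at most $\Gamma e(n)^2$ on $\mathcal P$ for all strongly convex elementary problems, then $(A)$ holds with $r(n)=\sqrt8\,e(n)$.*
2. *If a learner has expected excess cost at most $\Lambda e(n)$ on $\mathcal P$ for all elementary problems, then for every integer $R\ge1$ there is a predictor that uses $Rn$ paths and has mean absolute error at most $2^{-R}+6R\,e(n)$.*

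Two characterizations follow, both valid for every class $\mathcal P$.

- The normalized excess cost $\mathbb E\,\mathcal E/\Lambda$ can be driven to zero uniformly over $\mathcal P$ and over convex problems if and only if $(A)$ holds with $r(n)\to0$. Here we use that $r\to0$ implies $\bar r\to0$, and that after clipping the squared error is at most twice the absolute error.
- For $0<a<1/2$, strongly convex problems are learnable at rate $O(\Gamma n^{-2a})$ if and only if $(A)$ holds with $r(n)=O(n^{-a})$.

Thus, at these rates, learning one scalar decision is as hard as learning any number of coupled decisions in any dimension.

## 5 An Example of Smooth Markov Noise

Let $z_t\in[0,1]^p$ be a known function of $\xi_t$. Suppose that, given $h_t$, the next observation has law $\kappa_t(\cdot\mid z_t)$ for an unknown kernel $\kappa_t$. Let $\mathcal M(\beta,p,M)$ be the class of such processes with the following property. For every $t$, every $f:\Xi_{t+1}\to[-1,1]$ and every $z_0$, some polynomial $q$ of degree less than $\beta$ satisfies
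$$\Big|\int f\,d\kappa_t(\cdot\mid z)-q(z)\Big|\le M\|z-z_0\|_\infty^\beta\quad\text{for all }z.\tag{2}$$
For $\beta\le1$, this is Hölder continuity in total variation. No density is required for the state or for the next observation.

**Theorem 4.** *Let $a=\beta/(2\beta+p)$ and $M>0$. There are constants $c,C>0$, depending only on $(\beta,p,M)$, such that the following hold.*

1. *On $\mathcal M(\beta,p,M)$, every convex problem can be learned with expected excess cost at most $C\Lambda n^{-a}$. Every strongly convex problem can be learned with expected excess cost at most $C\Gamma n^{-2a}$.*
2. *Let $\Xi_t=[0,1]^p\times\{\pm1\}$. For any $T$ and $(L_t,D_t)$, some convex problem has minimax expected excess cost at least $c\Lambda n^{-a}$. For any $T$ and positive $(L_t,\mu_t)$, some strongly convex problem has minimax expected excess cost at least $c\Gamma n^{-2a}$.*

For chains on $[0,1]^p$ whose kernels are Lipschitz in total variation, the rate is $n^{-1/(p+2)}$. For $p\ge3$ this is faster than the rate $n^{-1/(2p)}$ at which [3] estimates the process. It also needs no continuity of the cost in the noise.

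Because Theorem 2 accepts any predictor, variable selection carries over to policies.

**Corollary 1.** *Suppose that $z_t\in[0,1]^b$ with $b\ge2$, and that each $\kappa_t$ satisfies (2) as a function of an unknown set of $p$ coordinates. The set may change with $t$. Then Theorem 2 applies with*
$$\bar r(n)\le C\Big(n^{-\beta/(2\beta+p)}+\log(2n)\sqrt{\frac{\log b}{n}}\Big),$$
*where $C$ depends only on $(\beta,p,M)$.*

## 6 Discussion, Limitation, and Future Work

For convex costs, the statistical difficulty of a dependent noise process is captured by how well it allows one conditional expectation to be estimated. Several questions remain.

- **Computation.** Evaluating the learned policy at one history recurses through earlier iterates at other histories. This can take exponential time.
- **Sharpness for general classes.** Theorem 2 loses logarithmic factors at the parametric rate and does not preserve faster rates. Without strong convexity, the general converse controls absolute rather than squared error. The matching bounds of Theorems 1 and 4 are unaffected.
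- **Weaker continuity.** Condition (2) excludes many degenerate kernels that are Lipschitz only in Wasserstein distance, which [3] allows. We do not determine the rate for that class.

# Appendix

## A Related Work

**Multistage optimization from data.** The closest results are [3] and [17]. The latter works with two long trajectories and different regularity assumptions, so its bound is not a special case of ours. Other approaches use smoothed scenario trees [18], local regression weights [5], or robust optimization around the sample paths [6]. Already with one stage, uniform convergence and unregularized empirical minimization must pay for the decision dimension, while stochastic gradient methods need not [8, 20].

**Gradient methods on policies.** Barty, Roy and Strugarek [4] update policies by kernel-smoothed stochastic gradients. Zhang and Jaillet [24] and Cetin, Chen and Goldberg [7] run gradient methods at every history, using a conditional simulator. We use the same decomposition over histories, with gradients constructed from recorded paths.

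**Predicted gradients.** Replacing a pathwise gradient by a learned prediction is the idea of synthetic gradients [12]. Zhang, Tang and Koyejo [25] quantify the gain from pooling gradient feedback over samples that share a sufficient local state. Estimator (3) below is a form of such pooling in which the gradient is re-evaluated at the query history.

**Other tools.** Including the query in a least-squares design, and bounding its leverage by exchangeability, follow Forster and Warmuth [10]. Randomized multilevel differences appear in [19] and were applied to biased gradients in [2, 11]. The Gaussian sign identity in Lemma 4 is familiar from proofs of Grothendieck's inequality [1]. A related reduction from vector means to scalar queries appears in [9]. The weighted averaging is that of [14], and the lower bounds use Assouad's method [22].

## B Proof of Lemma 1 and Two Preliminary Lemmas

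*Proof of Lemma 1.* Apply (1) with $x=\pi'(\xi)$ and $x'=\pi(\xi)$, and take expectations. Since $\Delta_t$ is a function of $h_t$, we may replace $G_t^{\pi'}$ by its conditional mean. The last claim follows from $\|g_t^{\pi'}\|\le L_t$ and $\|\Delta_t\|\le D_t$. ∎

**Lemma 2 (Random budgets).** *Suppose that a procedure draws its batch sizes independently of the data, and uses at most $n/2$ paths in expectation. Then some learner uses at most $n$ paths and has at most twice its expected excess cost.*

*Proof.* By Markov's inequality, the total size is at most $n$ with probability at least $1/2$. Draw the sizes conditionally on this event. Since $\mathcal E\ge0$, its expectation at most doubles. ∎

Fix a stage $t$, a feature map $\phi$ into $\mathbb R^m$, a query history $h^0$, and i.i.d. paths $(h^j,y^j)$ for $j=1,\dots,N$. Let $\Phi$ have rows $\phi(h^0),\dots,\phi(h^N)$, and let $H$ be the orthogonal projector onto its column space. For a known function $G$ with $\|G\|\le L$, define
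$$\widehat G(h^0)=\sum_{j=1}^NH_{0j}\,G(h^0,y^j).\tag{3}$$

**Lemma 3 (Pooling).**

1. *$\sum_{j\ge1}H_{0j}\phi(h^j)=(1-H_{00})\phi(h^0)$ and $\sum_{j\ge1}H_{0j}^2=H_{00}(1-H_{00})$.*
2. *If $h^0$ is an independent copy of $h^1$, then $\mathbb EH_{00}\le m/(N+1)$.*
3. *Given $h^0,\dots,h^N$, the total variance of (3) is at most $L^2H_{00}(1-H_{00})$. Under $(B)$, with $\phi=\phi_t$, its conditional mean is $(1-H_{00})\int G(h^0,y)\,Q_t(dy\mid h^0)$.*

*Proof.* The first claim follows from $H\Phi=\Phi$ and $H=H^\top=H^2$. The second follows from exchangeability and $\operatorname{tr}H\le m$.

Given the histories, the futures are independent with laws $Q_t(\cdot\mid h^j)$, which gives the variance bound. Under $(B)$, the first claim gives $\sum_{j\ge1}H_{0j}Q_t(\cdot\mid h^j)=(1-H_{00})Q_t(\cdot\mid h^0)$. Integrating $G(h^0,\cdot)$ against this identity gives the mean. ∎

## C Proof of the Upper Bound in Theorem 1

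If $n<8m$, Lemma 1 suffices. Otherwise put $K=\lfloor n/(8m)\rfloor\ge n/(16m)$, and start from any policy $\pi^1$.

**The learner.** In round $k=1,\dots,K$, draw a level $\ell\ge1$ with probability $2\cdot3^{-\ell}$ and take $2^\ell m$ fresh paths. For every $t$ and $h$, let $\hat g_t^k(h)$ be the estimate (3) for $G_t^{\pi^k}$, computed from this one batch. Update
$$\pi_t^{k+1}(h)=\operatorname{Proj}_{X_t(h)}\big(\pi_t^k(h)-\eta_t^k(h)\,\hat g_t^k(h)\big),\tag{4}$$
with $\eta_t^k(h)=D_t\big(2\sum_{i\le k}\|\hat g_t^i(h)\|^2\big)^{-1/2}$. No step is taken while this sum is zero. Return $\hat\pi=K^{-1}\sum_{k\le K}\pi^k$.

The expected number of paths is $4mK\le n/2$.

**One history.** Fix a comparison policy $\pi$, a stage $t$ and a history $h$. Write $\Delta^k=\pi_t^k(h)-\pi_t(h)$, $g^k=g_t^{\pi^k}(h)$ and $\hat g^k=\hat g_t^k(h)$. For every sequence of vectors $\hat g^k$, projected gradient descent with these step sizes satisfies [16]
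$$\sum_k\langle\hat g^k,\Delta^k\rangle\le\sqrt2\,D_t\Big(\sum_k\|\hat g^k\|^2\Big)^{1/2}.\tag{5}$$

Let $s_\ell(h)$ be the expectation of $1-H_{00}$ for query $h$ and a batch of level $\ell$. Put $s(h)=\sum_{\ell\ge1}2\cdot3^{-\ell}s_\ell(h)$. This number does not depend on the round or on the current policy. Lemma 3 gives
$$\mathbb E[\hat g^k\mid\text{past}]=s(h)\,g^k,\qquad\mathbb E\big[\|\hat g^k\|^2\mid\text{past}\big]\le L_t^2\,s(h),$$
where the second bound uses $(1-H_{00})^2+H_{00}(1-H_{00})=1-H_{00}$. If $s(h)>0$, taking expectations in (5) and applying Jensen's inequality yields
$$\frac1K\sum_k\mathbb E\langle g^k,\Delta^k\rangle\le\frac{\sqrt2\,L_tD_t}{\sqrt{K\,s(h)}}.\tag{6}$$

**Averaging over histories.** By Lemma 3 and Markov's inequality, $\Pr(s_\ell(h_t)<1/2)\le2^{1-\ell}$. Let $\ell^*(h)$ be the first level with $s_\ell(h)\ge1/2$. Then $\Pr(\ell^*(h_t)\ge\ell)\le2^{2-\ell}$, so $\ell^*(h_t)$ is finite almost surely. Since $s(h)\ge3^{-\ell^*(h)}$,
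$$\mathbb E\,s(h_t)^{-1/2}\le\sum_{\ell\ge1}2^{2-\ell}\,3^{\ell/2}<26 .$$
Convexity of $\mathcal J$, Lemma 1 and (6) give $\mathbb E\,\mathcal J(\hat\pi)-\mathcal J(\pi)\le26\sqrt2\,\Lambda/\sqrt K$ for every $\pi$. By Lemma 2, a learner using at most $n$ paths has expected excess cost at most $208\sqrt2\,\Lambda\sqrt{m/n}\le300\Lambda\sqrt{m/n}$. ∎

The lower bound is proved in Appendix F.3.

## D Proof of Theorem 2

**Lemma 4 (From scalars to vectors).** *Under $(A)$, for every $d$ and every known $\mathbb R^d$-valued $G$ with $\|G\|\le L$, there is an estimator from $N$ paths such that*
$$\mathbb E\big\|\widehat G(h_t)-\mathbb E[G\mid h_t]\big\|^2\le2L^2r(N)^2.$$

*Proof.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and let $c_0=1/\mathbb E|\gamma_1|$, so that $c_0^2<2$. Put
$$\psi_\gamma(\xi)=L^{-1}\|G(\xi)\|\operatorname{sign}\langle\gamma,G(\xi)\rangle\in[-1,1].$$
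Rotation invariance gives $G=c_0L\,\mathbb E_\gamma[\gamma\psi_\gamma]$. Apply the predictor to each $\psi_\gamma$, using the same paths, and set $\widehat G=c_0L\,\mathbb E_\gamma[\gamma\widehat\psi_\gamma]$.

Let $\delta_\gamma=\widehat\psi_\gamma(h_t)-\mathbb E[\psi_\gamma\mid h_t]$. For every unit vector $v$, Cauchy–Schwarz gives $\mathbb E_\gamma[\langle v,\gamma\rangle\delta_\gamma]\le(\mathbb E_\gamma\delta_\gamma^2)^{1/2}$. Hence the squared error of $\widehat G(h_t)$ is at most $2L^2\,\mathbb E_\gamma\delta_\gamma^2$. Average over the sample and $h_t$, and apply $(A)$ for each fixed $\gamma$. ∎

**The learner for strongly convex costs.** Put $\varepsilon_{-1}=1$ and $\varepsilon_\ell=r(2^\ell)$ for $0\le\ell\le J$. Define
$$u_\ell=\varepsilon_\ell+\varepsilon_{\ell-1},\qquad S=\sum_{\ell=0}^Ju_\ell2^{\ell/2},\qquad p_\ell=\frac{u_\ell2^{-\ell/2}}{2S}.$$
Then $\sum_\ell p_\ell\le\sum_\ell p_\ell2^\ell=1/2$. The definition of $\bar r$ and the inequality $2^J>n/2$ give
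$$S\le3\sqrt n\,\bar r(n),\qquad\varepsilon_J\le\sqrt2\,\bar r(n).\tag{7}$$

Run $n$ rounds from any fixed policy $\pi^1$. In round $k$, draw level $\ell$ with probability $p_\ell$. With the remaining probability, use no data and set every $\hat g_t^k$ to zero. At level $\ell$, take $2^\ell$ fresh paths, shared by all stages, and set
$$\hat g_t^k=\big(\widehat G_{t,\ell}-\widehat G_{t,\ell-1}\big)/p_\ell .$$
Here $\widehat G_{t,i}$ is the estimator of Lemma 4 for $G_t^{\pi^k}$, computed from the first $2^i$ paths of the batch, and $\widehat G_{t,-1}=0$.

Update by (4) with step size $\eta_t^k=4/(\mu_t(k+1))$, and return
$$\hat\pi=\frac{2}{n(n+1)}\sum_{k=1}^nk\,\pi^k .$$
The expected number of paths is $n/2$.

**Bias and second moment.** From now on, expectations also cover a test history $h_t$ independent of the data. Given the earlier rounds, $G_t^{\pi^k}$ is a fixed function, so Lemma 4 applies to it.

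Given those rounds and $h_t$, the mean of $\hat g_t^k(h_t)$ telescopes to the mean of $\widehat G_{t,J}(h_t)$. Write this mean as $g_t^{\pi^k}(h_t)+b_t^k$. Jensen's inequality and (7) give
$$\mathbb E\|b_t^k\|^2\le2L_t^2\varepsilon_J^2\le4L_t^2\,\bar r(n)^2=:B_t .$$
Each $\widehat G_{t,i}$, including $i=-1$, is within $\sqrt2L_t\varepsilon_i$ of $g_t^{\pi^k}$ in $L^2$. The triangle inequality and (7) therefore give
$$\mathbb E\|\hat g_t^k\|^2\le2L_t^2\sum_\ell\frac{u_\ell^2}{p_\ell}=4L_t^2S^2\le36\,nL_t^2\,\bar r(n)^2=:V_t .$$

**Descent.** Fix a policy $\pi$. Put $\Delta_t^k=\pi_t^k(h_t)-\pi_t(h_t)$ and $A_t^k=\mathbb E\|\Delta_t^k\|^2$. Projections are nonexpansive, so
$$\mathbb E\langle\hat g_t^k,\Delta_t^k\rangle\le\frac{A_t^k-A_t^{k+1}}{2\eta_t^k}+\frac{\eta_t^kV_t}{2}.$$
Also $-\langle b_t^k,\Delta_t^k\rangle\le\|b_t^k\|^2/\mu_t+\mu_t\|\Delta_t^k\|^2/4$. Substituting both bounds into Lemma 1 yields
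$$\mathbb E\,\mathcal J(\pi^k)-\mathcal J(\pi)\le\sum_t\Big[\frac{\mu_t}{8}\big((k-1)A_t^k-(k+1)A_t^{k+1}\big)+\frac{2V_t}{\mu_t(k+1)}+\frac{B_t}{\mu_t}\Big].$$
Multiply by $k$ and sum over $k\le n$. The terms in $A_t^k$ telescope to a nonpositive number. By convexity,
$$\mathbb E\,\mathcal J(\hat\pi)-\mathcal J(\pi)\le\sum_t\frac1{\mu_t}\Big(\frac{4V_t}{n+1}+B_t\Big)\le148\,\Gamma\,\bar r(n)^2 .$$
Since $\pi$ is arbitrary, Lemma 2 proves the strongly convex bound.

**Convex costs.** Put $\theta=50\,\bar r(n)$. If $\theta>1$, Lemma 1 suffices. Otherwise add
$$\sum_t\frac{\theta L_t}{2D_t}\|x_t-\pi_t^1(h_t)\|^2$$
to the cost. The new problem has moduli $\theta L_t/D_t$ and gradient bounds $2L_t$, so its value of $\Gamma$ is $4\Lambda/\theta$. The added term lies in $[0,\theta\Lambda/2]$. The expected excess cost in the original problem is therefore at most
$$\frac{1200\,\Lambda\,\bar r(n)^2}{\theta}+\frac{\theta\Lambda}{2}=49\,\Lambda\,\bar r(n).\qquad∎$$

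## E Proof of Theorem 3

Fix $t$ and a function $G$ with $|G|\le1$, and write $g(h_t)=\mathbb E[G\mid h_t]$. The only decision is $x\in[-1,1]$, made at stage $t$.

**Part 1.** Take $F=\frac12(x-G(\xi))^2$. Then $L_t=2$, $\mu_t=1$ and $\Gamma=4$. The excess cost of a policy is $\frac12\mathbb E(\pi_t(h_t)-g(h_t))^2$. The learned policy is thus a predictor with mean squared error at most $8e(n)^2$.

**Part 2.** Put $\widehat G_0=0$ and $\rho_k=2^{-k}$. For $k=0,\dots,R-1$, run the learner on $n$ fresh paths with cost
$$F_k=x\big(G(\xi)-\widehat G_k(h_t)\big)+\rho_kx^2/2 .$$
Call its output $\hat x_k$, and set $\widehat G_{k+1}=\widehat G_k-\rho_k\hat x_k$. Since $|\widehat G_k|\le2-2\rho_k$, the gradient is bounded by $3$, so we may take $\Lambda=6$.

Fix a history and put $\delta_k=g-\widehat G_k$. The conditional cost is $f(x)=x\delta_k+\rho_kx^2/2$. Let $e_k=f(\hat x_k)-\min_{[-1,1]}f$, so that $\mathbb Ee_k\le6e(n)$. The identity $(\delta_k+\rho_kx)^2=\delta_k^2+2\rho_kf(x)$ gives
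$$\delta_{k+1}^2=(|\delta_k|-\rho_k)_+^2+2\rho_ke_k .$$
Since $\sqrt{2\rho_ke_k}\le\rho_{k+1}+e_k$, it follows that
$$(|\delta_{k+1}|-\rho_{k+1})_+\le(|\delta_k|-\rho_k)_+ +e_k .$$
Summing over $k$ and using $|\delta_0|\le\rho_0$, we obtain $\mathbb E|\delta_R|\le2^{-R}+6R\,e(n)$. ∎

## F Proofs of Theorem 4, Corollary 1, and the Lower Bound in Theorem 1

### F.1 Upper bounds in Theorem 4

We verify $(A)$. Partition $[0,1]^p$ into $B^p$ equal cubes. Let $k_0$ be the number of monomials of degree less than $\beta$. Use the estimator (3) with $N=n$ and the $k_0B^p$ features given by these monomials times the cube indicators. The projector $H$ is block diagonal, with one block of rank at most $k_0$ for each cube.

Fix the query history $h^0$, with state $z^0$. Let $f(z)$ be the mean of $G(h^0,y)$ when the future $y$ starts from state $z$. By the Markov property, $f(z)$ is the integral against $\kappa_t(\cdot\mid z)$ of a function of $\xi_{t+1}$ bounded by $1$. Thus (2) provides a polynomial $q$ with $|f(z)-q(z)|\le M\|z-z^0\|_\infty^\beta$. In particular, $q(z^0)=f(z^0)$. The constant $M$ does not grow with the length of the future.

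By Lemma 3, $\sum_{j\ge1}H_{0j}q(z^j)=(1-H_{00})f(z^0)$. Hence
$$\widehat G(h^0)-f(z^0)=\big[\zeta-H_{00}f(z^0)\big]+\sum_{j\ge1}H_{0j}\big(f(z^j)-q(z^j)\big),$$
where, given the histories, $\zeta$ has mean zero and variance at most $H_{00}(1-H_{00})$. The bracket therefore has second moment at most $\mathbb EH_{00}\le k_0B^p/(n+1)$.

Let $N_0$ count the points among $z^0,\dots,z^n$ in the cube of $z^0$. By Cauchy–Schwarz, the last sum is at most $MB^{-\beta}\sqrt{N_0H_{00}}$ in absolute value. Exchangeability gives
$$\mathbb E[N_0H_{00}]=\frac1{n+1}\,\mathbb E\sum_{\text{cubes}}(\text{number of points})\times(\text{rank of block})\le k_0 .$$
The root mean squared error is thus at most $\sqrt{k_0B^p/n}+\sqrt{k_0}\,MB^{-\beta}$. Taking $B=\lceil n^{1/(2\beta+p)}\rceil$ proves $(A)$ with
$$r(n)=\sqrt{k_0}\,(2^{p/2}+M)\,n^{-a}.$$
Since $a<1/2$, Theorem 2 gives both upper bounds. ∎

### F.2 Proof of Corollary 1

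We use the following aggregation bound [13]. Given $W$ fixed predictors and $N$ i.i.d. labeled examples, with predictions and labels in $[-1,1]$, the progressive mixture rule has expected squared risk at most $8\log W/(N+1)$ above that of the best predictor.

For $n\ge2$, fit and clip the estimator of F.1 on half of the paths, once for each of the at most $b^p$ coordinate sets. Aggregate these estimators on the other half, with labels $G(\xi)$. Differences in squared risk equal differences in mean squared error for $\mathbb E[G\mid h_t]$, and the correct coordinate set obeys the bound of F.1. Thus $(A)$ holds with
$$r(n)=C\big(n^{-a}+\sqrt{(\log b)/n}\big).$$
For $n=1$, predict zero. Substituting into the definition of $\bar r$ proves the claim. ∎

### F.3 Lower bounds in Theorems 1 and 4

**The processes.** Let $\xi_t=(z_t,w_t)$ with $w_t\in\{\pm1\}$ and $w_1=1$. Each $z_t$ is uniform on a set $\mathcal Z$ and independent of $(h_{t-1},w_t)$. Take finitely many functions $v_i:\mathcal Z\to[0,1/2]$ with disjoint supports such that
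$$n\,\mathbb Ev_i(z_t)^2\le1/8.\tag{8}$$
For signs $\omega=(\omega_{t,i})$, define $P_\omega$ by
$$\mathbb E[w_{t+1}\mid h_t]=\vartheta_t(z_t),\qquad\vartheta_t=\sum_i\omega_{t,i}v_i .$$

Flipping $\omega_{t,i}$ does not change the law of $h_t$. The KL divergence between the two laws of the sample is
$$n\,\mathbb E\Big[v_i\log\frac{1+v_i}{1-v_i}\Big]\le4n\,\mathbb Ev_i^2\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**The problems.** For the convex problem, take $F=\sum_tL_tx_tw_{t+1}$ with $|x_t|\le D_t/2$. The conditional excess cost at stage $t$ is $L_t(x_t\vartheta_t+D_t|\vartheta_t|/2)$. On the support of $v_i$, its values under the two signs of $\omega_{t,i}$ sum to $L_tD_tv_i$, whatever the decision.

For the strongly convex problem, put $\alpha_t=L_t/(2\mu_t)$ and take $F=\sum_t\frac{\mu_t}{2}(x_t-\alpha_tw_{t+1})^2$ with $|x_t|\le\alpha_t$. The conditional excess cost is $\frac{\mu_t}{2}(x_t-\alpha_t\vartheta_t)^2$. Its two values sum to at least $L_t^2v_i^2/(4\mu_t)$.

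**Averaging over signs.** Suppose that two nonnegative losses always sum to at least $s$, and that two data laws are within total variation $1/2$. Then the average of the two corresponding risks is at least $s/4$. Apply this to every pair $(t,i)$, with $\omega$ uniform. Every learner then has average expected excess cost at least
$$\frac\Lambda4\sum_i\mathbb Ev_i\quad\text{(convex)},\qquad\frac\Gamma{16}\sum_i\mathbb Ev_i^2\quad\text{(strongly convex)}.\tag{9}$$

**Theorem 1.** Take $\mathcal Z=\{1,\dots,m\}$ and $v_i(z)=\frac13\min\{1,\sqrt{m/n}\}\,\mathbf 1\{z=i\}$. Then (8) holds, $(B)$ holds with indicator features, and (9) gives the claim.

**Theorem 4.** Take $\mathcal Z=[0,1]^p$ and $B=\lceil n^{1/(2\beta+p)}\rceil$. Fix a nonzero smooth function $v:\mathbb R^p\to[0,1]$ supported inside $(0,1)^p$. For $i\in\{0,\dots,B-1\}^p$, put
$$v_i(z)=\epsilon B^{-\beta}v(Bz-i).$$
If $\epsilon\le1/3$, then (8) holds, because $nB^{-2\beta-p}\le1$.

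The $\beta$-Hölder seminorm of $\vartheta_t$ is at most a constant times $\epsilon$, uniformly in $B$ and $\omega$. For $|f|\le1$, the integral in (2) equals $c_1+c_2\vartheta_t(z)$ with $|c_2|\le1$. Hence every $P_\omega$ lies in $\mathcal M(\beta,p,M)$ once $\epsilon=\epsilon(\beta,p,M)$ is small enough. Finally,
$$\sum_i\mathbb Ev_i=\epsilon B^{-\beta}\int v,\qquad\sum_i\mathbb Ev_i^2=\epsilon^2B^{-2\beta}\int v^2,$$
and (9) gives both lower bounds. ∎

## G Two Extensions

**Linking constraints.** Suppose that decisions must also satisfy $x_t\in Y_t(x_{t-1},h_t)\subseteq X_t(h_t)$ for $t\ge2$. Assume that $Y_t(\cdot,h_t)$ has a closed convex graph, is nonempty on $X_{t-1}(h_{t-1})$, and is $1$-Lipschitz in Hausdorff distance. Put $\bar L_t=\sum_{s\ge t}L_s$. Then all the upper bounds hold for an exactly feasible policy, compared with the best feasible policy, with $L_t$ replaced by $2\bar L_t$.

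To see this, let $\chi_t(x)$ be the minimum of $\|x_{t-1}-x'\|+\|x_t-x''\|$ over pairs $(x',x'')$ in the graph. The penalized cost $F+\sum_{t\ge2}\bar L_t\chi_t$ satisfies (1) with the same moduli and with gradient bounds $L_t+\bar L_t+\bar L_{t+1}=2\bar L_t$. It equals $F$ on feasible decisions.

Learn a policy for the penalized cost, with decisions $x_t$. Play $\tilde x_1=x_1$, and then let $\tilde x_t$ be the projection of $x_t$ onto $Y_t(\tilde x_{t-1},h_t)$. The Lipschitz assumption gives
$$\|\tilde x_t-x_t\|\le\chi_t(x)+\|\tilde x_{t-1}-x_{t-1}\|.$$
Therefore $F(\tilde x,\xi)\le F(x,\xi)+\sum_{t\ge2}\bar L_t\chi_t(x)$ on every path. The penalized optimum is at most the constrained optimum, which proves the claim.

**One long trajectory.** Suppose that $P$ is the law of $T+1$ consecutive terms of a stationary sequence with absolute regularity coefficients $\mathrm{mix}(\cdot)$. A trajectory of length $n(T+1+\tau)$ contains $n$ such windows separated by gaps of length $\tau$. Their joint law is within total variation $(n-1)\,\mathrm{mix}(\tau)$ of $P^{\otimes n}$ [23]. Since $0\le\mathcal E\le\Lambda$, every upper bound above holds for these windows after adding $\Lambda(n-1)\,\mathrm{mix}(\tau)$.
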